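\documentclass[english]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\cM{\mathcal{M}}
\newcommand\cD{\mathcal{D}}
\newcommand\cW{\mathcal{W}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand{\leqcx}{\leq_{\mathrm{cx}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{How fine the martingale quantisation has to be: a doubly exponential threshold for dyadic grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
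\maketitle

\begin{abstract}
\noindent\textbf{Abstract.}
The martingale quantisation of Massa and Siorpaes uses a martingale coupling of $\mu\leqcx\nu$ and two partitions to replace a Martingale Optimal Transport problem by a linear program. We study when the values of these programs converge to the true value, for $\nu$ with a bounded density on $[0,1]^d$. Let the first partition have vanishing mesh and $N$ cells of positive mass, and let the second have mesh $h$. We prove convergence whenever $h^{2^{-N}}\to0$. We then show that, for dyadic grids and $d\geq2$, no weaker relation between $h$ and $N$ works for all such inputs. On dyadic grids with $\log_2(1/h)\leq 2^N/N^2$, the programs can even return in the limit the coupling they were given, whatever the continuous cost, although $\nu$ is uniform and other couplings exist. In every infinite-dimensional separable Banach space there is an input for which no finite partitions help.
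\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 49M25, 60E15; secondary 49Q22, 60G42.\\
\textbf{Keywords:} \textit{Convex order, martingale quantisation, martingale optimal transport, stability, lower bounds.}

\section{Introduction}

Our main result identifies how fine the grids in the quantisation algorithm of Massa and Siorpaes \cite{MS} must be, in the worst case, if the algorithm is to solve the MOT (\emph{Martingale Optimal Transport}) problem. For second marginals with a bounded density on a cube of dimension $d\geq2$, the second grid has to be doubly exponentially fine in the number of atoms used for the first marginal.

The MOT problem asks for the minimum $P$ of $\int c\,d\rho$ over the set $\cM(\mu,\nu)$ of laws $\rho$ of pairs $(X,Y)$ with
$$X\sim\mu,\qquad Y\sim\nu,\qquad \bE[Y|X]=X .$$
By Strassen's theorem \cite{St}, such pairs exist exactly when $\mu\leqcx\nu$, so a discretisation of the marginals yields a feasible linear program only if it preserves the convex order. The algorithm of \cite{MS} achieves this in any separable Banach space, starting from one coupling $\pi\in\cM(\mu,\nu)$ and two sequences of partitions. The values $P_n$ of the resulting programs are shown in \cite[Section 4.5]{MS} to satisfy
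\begin{equation}\label{eq:MS}
P\leq\liminf_n P_n\leq\limsup_n P_n\leq\int c\,d\pi .
\end{equation}
This gives convergence if $\pi$ is already optimal. The authors ask for other conditions under which $P_n\to P$, and they suggest improving $\pi$ by restarting the algorithm from a limit of the discrete optimisers.

\medskip

On the real line no condition is needed, by the stability theorems of Backhoff-Veraguas and Pammer \cite{BP} and Wiesel \cite{W}. In the plane, Br\"uckerhoff and Juillet \cite{BJ} disproved stability, using pairs of marginals which have a single martingale coupling and whose limit has many. More recently, Beiglb\"ock, Hasenbichler and Pammer \cite[Theorem 1.5]{BHP} showed that the martingale Benamou--Brenier problem is unstable even for irreducible marginals which live on a common compact set and converge in total variation. In these results the approximating marginals are built for the purpose, so they do not say whether a given algorithm converges, or at which resolution.

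In the positive direction, Mattesini and Wiesel \cite{MW} prove stability in every dimension, with H\"older exponent $1/2$ for bounded supports and Lipschitz costs. They assume that $\nu$ is not carried by a hyperplane, and that each approximating pair has a martingale coupling whose density with respect to the product measure is bounded above and below, uniformly along the sequence. A different route is that of Guo and Ob\l\'oj \cite{GO}, who obtain convergent linear programs in every dimension by giving up the exact martingale constraint.

\medskip

We keep the constraint exact, and we assume only that $\nu$ has a bounded density on $[0,1]^d$. Let $N$ be the number of cells of the first partition charged by $\mu$, and let $h'$ and $h$ be the meshes of the first and second partition. Theorem \ref{th:upper} shows that every element of $\cM(\mu,\nu)$ lies within Wasserstein distance
$$h'+C\,h^{2^{-N}}$$
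of a feasible point of the linear program, whichever $\pi$ was used. Hence $P_n\to P$ if $h'\to0$ and $h^{2^{-N}}\to0$.

One would expect such a requirement to be an artefact of the proof, but it is not. For dyadic grids and $d\geq2$, a rule which selects $h$ from $N$ gives convergence for all these inputs if and only if it satisfies $h^{2^{-N}}\to0$ (Corollary \ref{co:iff}). If $\log_2(1/h)\leq2^N/N^2$, the last inequality in \eqref{eq:MS} can be an equality for all continuous costs at once, although $\nu$ is uniform and $\cM(\mu,\nu)\neq\{\pi\}$ (Theorem \ref{th:lock}). The restarted algorithm then never leaves $\pi$. In terms of the two dyadic meshes alone, the threshold is $\log\log(1/h)=(1/h')^{d+o(1)}$.

The lower bounds rest on a partition of the square into infinitely many convex polygons. Mass can be exchanged among the polygons without changing any area or barycentre, but only if infinitely many of them take part, and the amount exchanged is roughly squared from one polygon to the next. By contrast, Bourne, Gallou\"et, M\'erigot and Natale \cite[Proposition 3.4]{BGMN} show that a finite partition obtained by successive hyperplane cuts is determined by its volumes and barycentres; our Lemma \ref{le:cross} is a quantitative form of this kind of rigidity. Repeated squaring is also the known source of the exponents $2^{-k}$ in Sturm's error bounds for linear matrix inequalities \cite{Sturm}.

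These are worst-case results. The first marginals in our examples are purely atomic, the gaps $\limsup P_n-P$ which we exhibit are numerically small, and in finite dimension we prove no lower bound for partitions adapted to the input.

\medskip

Section \ref{se:setting} recalls the algorithm and states our questions. Section \ref{se:upper} proves the sufficient condition. Section \ref{se:lower}, the heart of the paper, proves the lower bounds. Section \ref{se:examples} shows by example what happens without a density, and in infinite dimension.

\section{Martingale Optimal Transport and its quantisation}\label{se:setting}

In this section we fix the notation and record two facts used throughout.

\subsection{The martingale quantisation}
Except in Example \ref{ex:Banach}, the marginals live on $Q\coloneqq[0,1]^d$. We write $|z|$ for the maximum norm of a vector, $|S|$ for the Lebesgue measure of a set, and $\bE[V;E]$ for $\bE[V\one_E]$. The Wasserstein distance $\cW_1$ between couplings refers to the metric $|x-x'|+|y-y'|$. The \emph{mesh} of a partition is the largest diameter of its cells.

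An \emph{input} is a coupling $\pi\in\cM(\mu,\nu)$. Let $(X,Y)\sim\pi$, and let $\Pi_1,\Pi_2$ be finite Borel partitions of $Q$. Call $I$ the cell of $\Pi_1$ containing $X$, and $J$ the cell of $\Pi_2$ containing $Y$. The \emph{martingale quantisation} of \cite{MS} is
$$\hat X\coloneqq\bE[X|I],\qquad \hat Y\coloneqq\bE[Y|I,J].$$
We denote the laws of $\hat X$, $\hat Y$ and $(\hat X,\hat Y)$ by $\hat\mu$, $\hat\nu$ and $\hat\pi$. The tower property gives $\hat\pi\in\cM(\hat\mu,\hat\nu)$. Moreover $|X-\hat X|$ and $|Y-\hat Y|$ are at most the meshes of $\Pi_1$ and $\Pi_2$ respectively.

\begin{remark}\label{re:lift}
Let $\rho\in\cM(\hat\mu,\hat\nu)$. On an enlarged probability space we can take $Z$ such that $(Z,\hat Y)\sim\rho$ and $Z$ is conditionally independent of $(X,Y)$ given $\hat Y$. Since $\hat Y$ is a function of $(I,J)$, we have
\begin{equation}\label{eq:lift}
\bE[Y|I,J,Z]=\hat Y,\qquad\text{and so}\qquad\bE[Y|Z]=Z .
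\end{equation}
\end{remark}

\begin{remark}
If an event $E$ and a random variable $V\geq0$ satisfy $\bP(E\cap\{V\leq t\})\leq Ct$ for all $t>0$, then
\begin{equation}\label{eq:slab}
\bE[V;E]\geq\int_0^\infty(\bP(E)-Ct)^+\,dt=\frac{\bP(E)^2}{2C}.
\end{equation}
The square in \eqref{eq:slab} is what produces the base $2$, in both the upper and the lower bounds.
\end{remark}

\subsection{Convergence of the linear programs}
Given sequences $(\Pi_1^n)_n,(\Pi_2^n)_n$ whose meshes tend to $0$, we write $\mu_n,\nu_n,\pi_n$ for $\hat\mu,\hat\nu,\hat\pi$; note that $\pi_n\to\pi$. We let $N_n$ be the number of cells of $\Pi_1^n$ of positive $\mu$-mass, and $h_n$ the mesh of $\Pi_2^n$. For a continuous $c:Q\times Q\to\bR$ we set
$$P(c)\coloneqq\min_{\rho\in\cM(\mu,\nu)}\int c\,d\rho,\qquad P_n(c)\coloneqq\min_{\rho\in\cM(\mu_n,\nu_n)}\int c\,d\rho .$$

\begin{definition}
The scheme \emph{converges} if $P_n(c)\to P(c)$ for every continuous $c$. It \emph{locks} if $\cM(\mu,\nu)\neq\{\pi\}$ and yet every sequence $\rho_n\in\cM(\mu_n,\nu_n)$ converges weakly to $\pi$.
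\end{definition}

If the scheme locks, then $P_n(c)\to\int c\,d\pi$ for every continuous $c$, and this limit exceeds $P(c)$ for some smooth $c$.

If $h$ is a power of $1/2$, let $\cD(h)$ be the partition of $Q$ into dyadic cubes of side $h$, half-open except on the upper faces of $Q$. In a \emph{dyadic scheme} we take $\Pi_1^n=\cD(2^{-n})$ and $\Pi_2^n=\cD(h_n)$ with $h_n\downarrow0$. In this case $N_n$ is the number of atoms of $\mu_n$. We address the following questions.
\begin{enumerate}[label=\textbf{Q.\arabic*}]
\item\label{Q1} Is there a relation between $h_n$ and $N_n$ which ensures convergence, whichever $\pi$ is used?
\item\label{Q2} What is the weakest such relation, and what can happen when it fails?
\end{enumerate}

\section{Meshes which ensure convergence}\label{se:upper}

The following estimate answers \ref{Q1}.

\begin{theorem}\label{th:upper}
Let $\pi\in\cM(\mu,\nu)$, where $\nu$ has a density bounded by $A$ on $Q$. Let $\Pi_1$ have $N$ cells of positive $\mu$-mass, and let $\Pi_2$ have mesh $h$. Then for every $\pi'\in\cM(\mu,\nu)$ there is $\rho\in\cM(\hat\mu,\hat\nu)$ such that
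$$\cW_1(\rho,\pi')\leq\bE|X-\hat X|+4000\,dA\;h^{2^{-N}} .$$
\end{theorem}

We will discard the smallest of the mass exchanges which lead from $\pi$ to $\pi'$, and restore the martingale constraint by reweighting the large ones. Repairs by reweighting are also used in \cite{MW}, where the room for them is provided by a reference coupling. Here it is provided by the next lemma. Note that $A\geq1$.

\begin{lemma}\label{le:repair}
In the setting of Theorem \ref{th:upper}, let $E$ be an event with $\bP(E)\geq\theta>0$, and assume $h\leq\theta^2/(32dA)$. Then every $f\in\bR^{d+1}$ can be written as $f=\bE[v\,(1,\hat Y)]$, where $v$ is a real random variable with $|v|\leq32dA\,\theta^{-2}|f|\,\one_E$.
\end{lemma}
\begin{proof}
Let $\ell(y)=\xi_0+\sum_{i=1}^d\xi_iy_i$ with $\sum_{i=0}^d|\xi_i|=1$. Either $|\xi_0|\geq3/4$, so that $|\ell|\geq1/2$ on $Q$, or $|\xi_i|\geq1/(4d)$ for some $i\geq1$. In both cases $\bP(|\ell(Y)|\leq t)\leq8dAt$ for all $t>0$. By \eqref{eq:slab},
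$$\bE\big[|\ell(\hat Y)|;E\big]\geq\frac{\theta^2}{16dA}-h\geq\frac{\theta^2}{32dA}.$$
The left-hand side is the support function at $\xi$ of the compact convex set $\{\bE[v\,(1,\hat Y)]:|v|\leq\one_E\}$. This set therefore contains the centred ball of radius $\theta^2/(32dA)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Realise $(X,Y)\sim\pi$ and $(X',Y)\sim\pi'$ on one probability space. Number the charged cells of $\Pi_1$ from $1$ to $N$, call $x_i$ their barycentres under $\mu$, and let $I'$ be the cell containing $X'$. With $\Delta_i\coloneqq\one_{\{I'=i\}}-\one_{\{I=i\}}$, the martingale property gives
\begin{equation}\label{eq:balance}
\bE[(1,Y)\Delta_i]=0,\qquad \bE[(1,\hat Y);I=i]=\bP(I=i)\,(1,x_i).
\end{equation}
Put $\eps\coloneqq16h^{2^{-N}}$. It is enough to find a random index $K$ such that
\begin{equation}\label{eq:goal}
\bE[(1,\hat Y);K=i]=\bE[(1,\hat Y);I=i]\ \text{ for all }i,\qquad\bP(K\neq I')\leq194\,dA\,\eps .
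\end{equation}
Indeed, the law $\rho$ of $(x_K,\hat Y)$ is then in $\cM(\hat\mu,\hat\nu)$, and $\cW_1(\rho,\pi')\leq\bE|x_{I'}-X'|+\bP(K\neq I')+h$, which gives the stated bound. If $\eps>1/(192dA)$ we take $K=I$. So we assume $\eps\leq1/(192dA)$.

\emph{Step 1: separating large from small exchanges.}
Give each ordered pair $e=(i,j)$ with $i\neq j$ the weight $\bP(E_e)$, where $E_e\coloneqq\{I=i,I'=j\}$. As in Kruskal's algorithm \cite{Kr}, start from the forest $F_0$ on $\{1,\dots,N\}$ with no edges. For $1\leq k\leq N-1$, obtain $F_k$ by adding a pair of maximal weight $w_k$ among those which join two components of $F_{k-1}$. Then $w_0\coloneqq1\geq w_1\geq\dots\geq w_{N-1}$. The component created at step $k$ has at most $k+1$ vertices. Hence at most $(k+1)^2/2\leq2k^2$ ordered pairs become connected at this step, and each has weight at most $w_k$.

Let $\theta_0\coloneqq1$ and $\theta_k\coloneqq\eps4^{-k}\theta_{k-1}^2$. This sequence decreases, and
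$$\theta_k=\eps^{2^k-1}4^{-(2^{k+1}-k-2)}\geq(\eps/16)^{2^k}.$$
Let $r\leq N-1$ be the largest index with $w_r\geq\theta_r$, and write $\theta\coloneqq\theta_r$. Every edge of $F_r$ has weight at least $\theta$. If $\tau$ is the probability that $I$ and $I'$ lie in different components of $F_r$, then
\begin{equation}\label{eq:gap}
\tau\leq\sum_{k>r}2k^2\,\eps4^{-k}\theta^2\leq2\eps\theta^2,\qquad h\leq\theta_N\leq\theta_{r+1}\leq\eps\theta^2 .
\end{equation}

\emph{Step 2: the repair.}
Let $G$ be the event that $I$ and $I'$ are distinct and lie in the same component of $F_r$, and put $z_i\coloneqq\bE[(1,\hat Y)\Delta_i;G]$. The $z_i$ sum to zero over each component. By \eqref{eq:balance} and \eqref{eq:gap}, $\sum_i|z_i|\leq2h+2\tau\leq6\eps\theta^2$.

Let $\omega\coloneqq96dA\eps\leq1/2$. Removing an edge $e=(i,j)$ of $F_r$ splits its tree in two. Define $f_e\coloneqq-(1-\omega)\sum_lz_l$, where $l$ runs over the part containing $j$. Then $|f_e|\leq3\eps\theta^2$, and this flow cancels the imbalance at every vertex:
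\begin{equation}\label{eq:flow}
(1-\omega)z_l+\sum_{e=(i,j)\in F_r}f_e\,(\one_{\{j=l\}}-\one_{\{i=l\}})=0\qquad\text{for all }l.
\end{equation}
Lemma \ref{le:repair} provides $v_e$ with $|v_e|\leq\omega\one_{E_e}$ and $\bE[v_e(1,\hat Y)]=f_e$. The events $E_e$, $e\in F_r$, are disjoint subsets of $G$. Thus
$$p\coloneqq(1-\omega)\one_G+\sum_{e\in F_r}v_e$$
takes values in $[0,1]$, and $p\geq1-2\omega$ on $G$. Using an independent uniform variable, let $K=I'$ with conditional probability $p$, and $K=I$ otherwise. Equation \eqref{eq:flow} says that $\bE[p\,(1,\hat Y)\Delta_l]=0$ for all $l$, which is the first part of \eqref{eq:goal}. The second part follows from $\bP(K\neq I')\leq\tau+2\omega$.
\end{proof}

\begin{corollary}\label{co:conv}
Let $\nu$ have a bounded density on $Q$. If the mesh of $\Pi_1^n$ tends to $0$ and $h_n^{2^{-N_n}}\to0$, then the scheme converges for every input $\pi\in\cM(\mu,\nu)$. In particular, a dyadic scheme converges if $\log_2\log_2(1/h_n)-2^{dn}\to\infty$.
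\end{corollary}
\begin{proof}
Theorem \ref{th:upper}, applied to an optimal $\pi'$, gives $\limsup P_n(c)\leq P(c)$. Every limit point of the discrete optimisers belongs to $\cM(\mu,\nu)$, so $\liminf P_n(c)\geq P(c)$. The last claim follows from $N_n\leq2^{dn}$.
\end{proof}

\section{Meshes which are too coarse}\label{se:lower}

We now answer \ref{Q2}. First, the condition in Corollary \ref{co:conv} is sharp.

\begin{theorem}\label{th:sharp}
Let $d\geq2$ and $\alpha\in(0,1)$. There are an input $\pi\in\cM(\mu,\nu)$, a smooth cost $c$ and $\eta>0$ with the following properties. The measure $\nu$ has a density bounded by $2$. For every dyadic scheme, $N_n=n+2$ for all large $n$, and
$$P_n(c)\geq P(c)+\eta\qquad\text{for all large $n$ such that }h_n^{2^{-N_n}}\geq\alpha .$$
\end{theorem}

\begin{corollary}\label{co:iff}
Let $d\geq2$, and let $(H(N))_{N\geq1}$ be a non-increasing sequence of powers of $1/2$. The following are equivalent.
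\begin{enumerate}
\item The dyadic scheme with $h_n=\min(2^{-n},H(N_n))$ converges for every input whose second marginal has a bounded density on $Q$.
\item $H(N)^{2^{-N}}\to0$ as $N\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
The sequence $(N_n)$ is non-decreasing. Whether it is bounded or not, the second condition gives $h_n^{2^{-N_n}}\to0$, and Corollary \ref{co:conv} applies. Conversely, suppose that $H(N)^{2^{-N}}\geq\alpha\in(0,1)$ for infinitely many $N$. For the input of Theorem \ref{th:sharp} we then have $h_n^{2^{-N_n}}\geq\alpha$ for infinitely many $n$, so the scheme does not converge.
\end{proof}

Second, on slightly coarser grids the linear programs can lose every coupling except the input.

\begin{theorem}\label{th:lock}
Let $d\geq2$.
\begin{enumerate}[label=(\alph*)]
\item There is an input, with $\nu$ uniform on $Q$ and $N_n=n+2$ for large $n$, for which a dyadic scheme locks whenever $\log_2(1/h_n)\leq2^{N_n}/N_n^2$ for all large $n$.
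\item There is an input, with $\nu$ of density between $1/2$ and $3/2$ on $Q$, for which a dyadic scheme locks whenever $\log_2\log_2(1/h_n)\leq2^{dn}/n^{2d+1}$ for all large $n$.
\end{enumerate}
\end{theorem}

All three inputs come from one construction. We describe it, study its quantisation, and then choose its parameters.

\subsection{Two partitions with the same volumes and barycentres}
The subsets of $Q$ defined below depend only on the coordinates $(y_1,y_2)$, and we identify them with planar sets. We call $y_2$ the \emph{height}.

Let $(s_k)_{k\geq1}$ be a non-increasing sequence of powers of $1/2$ with
$$s_1=\tfrac14,\qquad\textstyle\sum_ks_k=\tfrac12,\qquad\log(1/s_k)=O(k).$$
The main example is $s_k=2^{-k-1}$. For $k\geq1$ put
$$t_k\coloneqq\tfrac12+\sum_{l<k}s_l,\qquad L_k\coloneqq\frac{2^k}{(k+2)^{3/2}},\qquad\eps_k\coloneqq\tfrac18\,s_{k+1}^2\,2^{-\lceil L_k\rceil}.$$
The $\eps_k$ are non-increasing powers of $1/2$, and
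\begin{equation}\label{eq:sum}
\sum_k2^{-k}\log(1/\eps_k)<\infty .
\end{equation}
Let $u_k(y)\coloneqq y_1$ for even $k$ and $u_k(y)\coloneqq1-y_1$ for odd $k$, and define
$$\lambda_k(y)\coloneqq y_2-t_k-(s_k+\eps_k)\,u_k(y).$$
The lines $\{\lambda_k=0\}$ zigzag up the square. Line $k$ starts at height $t_k$ on one side and reaches the other side at height $t_{k+1}+\eps_k$, just above the start of line $k+1$; see Figure \ref{fig}. For each $k$, the pair $(u_k,\lambda_k)$ is an area-preserving system of affine coordinates. Since $t_{k+1}+\eps_k<t_{k+2}$, we have $\lambda_l<\lambda_k$ on $Q$ for $l\geq k+2$. For consecutive lines,
\begin{equation}\label{eq:consec}
\lambda_k=\lambda_{k+1}-\eps_k+\sigma_ku_{k+1},\qquad\text{where }\ \sigma_k\coloneqq s_k+s_{k+1}+\eps_k+\eps_{k+1}\in(s_k,1).
\end{equation}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\fill[gray!45] (0,2)--(1.053,2.237)--(0,2.5)--cycle;
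\fill[gray!45] (6,3)--(5.125,3.153)--(6,3.35)--cycle;
\fill[gray!45] (0,3.8)--(0.857,3.9)--(0,4.05)--cycle;
\draw (0,4.9)--(0,0.3)--(6,0.3)--(6,4.9);
\draw[thick] (6,1)--(1.053,2.237) (0,2)--(5.125,3.153) (6,3)--(0.857,3.9) (0,3.8)--(5.4,4.43);
\draw[dashed] (1.053,2.237)--(0,2.5) (5.125,3.153)--(6,3.35) (0.857,3.9)--(0,4.05) (5.4,4.43)--(6,4.5);
\node at (2.3,1.05){$C_1$}; \node at (4.8,2.2){$C_2$};
\node at (1.4,3.1){$C_3$}; \node at (4.8,3.8){$C_4$};
\node at (3,4.8){$\vdots$};
\node[left] at (0,2.25){$S_1$}; \node[right] at (6,3.17){$S_2$}; \node[left] at (0,3.92){$S_3$};
\end{tikzpicture}
\caption{The first cells, not to scale. The shaded tip $S_k$ belongs to $C_{k+2}$ but lies below line $k$.}
\label{fig}
\end{figure}

For $y\in Q$ with $y_2<1$, let $\kappa(y)$ be the least $k\geq1$ such that $\lambda_l(y)\leq0$ for all $l\geq k$. Then $\{\kappa\leq k\}=\{\lambda_k\leq0,\lambda_{k+1}\leq0\}$, so the cells
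$$C_k\coloneqq\{\kappa=k\}=\{\lambda_{k-1}>0,\ \lambda_k\leq0,\ \lambda_{k+1}\leq0\}$$
are convex; for $k=1$ the first condition is omitted. Line $k$ separates the first $k$ cells from the others, except for the \emph{tip}
$$S_k\coloneqq\{\kappa>k,\ \lambda_k\leq0\}=\{\lambda_k\leq0<\lambda_{k+1}\}\subseteq C_{k+2}.$$
By \eqref{eq:consec} and the definition of the lines, on $S_k$ we have
\begin{equation}\label{eq:tip}
\lambda_k\geq-\eps_k,\qquad u_{k+1}<\eps_k/s_k<\tfrac14,\qquad t_{k+1}<y_2\leq t_{k+1}+\eps_k .
\end{equation}

Finally, fix $a\in(0,1]$, let $\gamma\coloneqq2^{-10}$, and define
$$m_k\coloneqq a^{2^k}\prod_{j>k}(\gamma\eps_j^2)^{2^{k-j}},\qquad k\geq0 .$$
These numbers are positive by \eqref{eq:sum}. As the exponents $2^{k-j}$ sum to one, for $k\geq1$ we have
\begin{equation}\label{eq:m}
m_{k-1}^2=\gamma\eps_k^2\,m_k,\qquad m_k\leq m_{k-1}\leq\gamma\eps_k^2 .
\end{equation}

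\begin{proposition}\label{pr:exchange}
There are pairwise disjoint sets $T_k\subseteq S_k$, $U_k\subseteq C_{k+1}$ and $V_k\subseteq C_k$, $k\geq1$, such that $|T_k|=m_k$, the sets $U_k,V_k$ meet no tip, and the following holds. Define $\kappa'\coloneqq k$ on $T_k\cup U_k$, $\kappa'\coloneqq k+1$ on $V_k$, and $\kappa'\coloneqq\kappa$ elsewhere. Then, for every $k$, the set $\{\kappa'=k\}$ has the same volume and the same barycentre as $C_k$.
\end{proposition}
\begin{proof}
Let $T_0\coloneqq\emptyset$ and, for $k\geq1$,
$$T_k\coloneqq\{u_{k+1}\leq\eps_k/4,\ \ 0<\lambda_{k+1}\leq4m_k/\eps_k\}.$$
This parallelogram has area $m_k$. By \eqref{eq:consec} and \eqref{eq:m}, $-\eps_k\leq\lambda_k\leq-\eps_k/2$ on $T_k$, so $T_k\subseteq S_k$. Put $M_k\coloneqq|T_{k-1}|+|T_k|$. Then $m_k\leq M_k\leq2m_{k-1}$, and so $M_k^2\leq4\gamma\eps_k^2m_k$. Define
$$U_k\coloneqq\{|u_k-\tfrac12|\leq\tfrac18,\ \ 0<\lambda_k\leq12M_k\},\qquad W_k\coloneqq T_{k-1}\cup T_k\cup U_k .$$
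The union is disjoint, because the tips lie in distinct cells and, by \eqref{eq:tip}, outside the band $\{\frac14\leq y_1\leq\frac34\}$. Thus $|U_k|=3M_k$ and $|W_k|=4M_k$.

Let $(\bar u,-z)$ be the barycentre of $W_k$ in the coordinates $(u_k,\lambda_k)$. Clearly $\frac38\leq\bar u\leq\frac58$. The integral of $\lambda_k$ over $U_k$ is $18M_k^2\leq72\gamma\eps_km_k$. For $k\geq2$, its integral over $T_{k-1}$ is $2m_{k-1}^2/\eps_{k-1}\leq2\gamma\eps_km_k$. Its integral over $T_k$ lies in $[-\eps_km_k,-\eps_km_k/2]$. Therefore
$$\eps_km_k/4\leq4M_kz\leq\eps_km_k .$$
Since $128M_k^2<\eps_km_k$ and $m_k\leq M_k$, this gives $8M_k<z\leq\eps_k/4$. The parallelogram
$$V_k\coloneqq\{|u_k-\bar u|\leq\tfrac18,\ \ |\lambda_k+z|\leq8M_k\}$$
has the same area and barycentre as $W_k$.

Both $U_k$ and $V_k$ lie in the band, with $0<\lambda_k\leq\eps_k/2$ on $U_k$ and $-\eps_k/2\leq\lambda_k<0$ on $V_k$. In the band, \eqref{eq:consec} gives $\lambda_k-\lambda_{k+1}>s_k/4-\eps_k\geq\eps_k$. Hence $U_k$ and $V_{k+1}$ are disjoint subsets of $C_{k+1}$, and $V_1\subseteq C_1$. So all the sets $T_k,U_k,V_k$ are pairwise disjoint.

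The set $\{\kappa'\leq k\}$ is obtained from $\{\kappa\leq k\}$ by removing $V_k$ and adding $W_k$. This does not change the integral of $(1,y)$. Taking differences in $k$ concludes the proof.
\end{proof}

\subsection{The quantised couplings}
Let $\nu$ be a probability on $Q$ whose density is at most $2$ everywhere, and at least $1/2$ on all the sets $T_k,U_k,V_k$. Let $Y\sim\nu$, and define our input by
\begin{equation}\label{eq:input}
x_k\coloneqq\bE[Y|Y\in C_k],\qquad X\coloneqq x_{\kappa(Y)}\sim\mu,\qquad(X,Y)\sim\pi .
\end{equation}
Each $x_k$ lies in the interior of $C_k$, so these points are distinct and accumulate only at height $1$. By Proposition \ref{pr:exchange}, a second element of $\cM(\mu,\nu)$ is
\begin{equation}\label{eq:other}
\pi'\coloneqq\pi+\frac12\int_Q\big(\delta_{(x_{\kappa'(y)},y)}-\delta_{(x_{\kappa(y)},y)}\big)\,dy\ \neq\ \pi .
\end{equation}

In this subsection $\Pi_2=\cD(h)$, and $\Pi_1$ is a dyadic partition which \emph{isolates} $x_1,\dots,x_k$. By this we mean that none of these points shares its cell with another atom of $\mu$. They are then atoms of $\hat\mu$, with unchanged masses.

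Fix $\rho\in\cM(\hat\mu,\hat\nu)$, and let $Z$ be as in Remark \ref{re:lift}. Set $K\coloneqq l$ if $Z=x_l$ for some $l\leq k$, and $K\coloneqq k+1$ otherwise. For $l\leq k$ consider the events
$$D_l\coloneqq\{\kappa(Y)\leq l<K\},\qquad D_l'\coloneqq\{K\leq l<\kappa(Y)\}.$$
By \eqref{eq:lift}, $\bE[(1,Y);K\leq l]=\bE[(1,Y);\kappa(Y)\leq l]$, and so
\begin{equation}\label{eq:cut}
\bE[(1,Y);D_l]=\bE[(1,Y);D_l'].
\end{equation}
In particular $\chi_l\coloneqq\bP(D_l)=\bP(D_l')$. This is the mass which $\rho$ exchanges between the first $l$ cells and the others. The next lemma shows that each exchange forces another one further up.

\begin{lemma}\label{le:cross}
We have $\chi_l^2\leq\chi_{l+1}$ for $l<k$. Moreover,
\begin{equation}\label{eq:top}
\tfrac14\chi_k^2\leq\bE[-\lambda_k(\hat Y);D_k]=\bE[-\lambda_k(\hat Y);D_k']\leq\eps_k\,\nu(S_k).
\end{equation}
\end{lemma}
\begin{proof}
Let $l\leq k$. On $D_l$ we have $\lambda_l(Y)\leq0$, and $\nu(-t\leq\lambda_l\leq0)\leq2t$. On $D_l'$ we have $\lambda_l(Y)>0$ unless $Y\in S_l$. Hence \eqref{eq:slab}, \eqref{eq:cut} and \eqref{eq:tip} give
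$$\tfrac14\chi_l^2\leq\bE[-\lambda_l(Y);D_l]=\bE[-\lambda_l(Y);D_l']\leq\eps_l\,\bP(D_l'\cap\{Y\in S_l\}).$$
If $l<k$, the last event is contained in $D_{l+1}'$, because $\kappa=l+2$ on $S_l$. As $\eps_l\leq1/4$, the first claim follows. If $l=k$, we may replace $Y$ by $\hat Y$ in both expectations, by \eqref{eq:lift}, since $D_k$ and $D_k'$ are determined by $(I,Z)$.
\end{proof}

It remains to bound $\chi_k$, which we do in two ways. In the first, the grid is too coarse to detect the tip $S_k$.

\begin{lemma}\label{le:hidden}
Assume that the density of $\nu$ is at least $1/2$ on all of $Q$, and that $\log_2(1/h)\leq L_k$. Then $Z=\hat X$ almost surely on $\{\kappa(Y)\leq k\}$.
\end{lemma}
\begin{proof}
We use the following fact. If an affine function $f$ is non-negative on a bounded convex planar set $G$ of positive area, and $p$ is in the closure of $G$, then
\begin{equation}\label{eq:avg}
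\frac1{|G|}\int_Gf\geq\frac{f(p)}8 .
\end{equation}
Indeed, $f\geq f(p)/2$ on $(p+G)/2$, which has area $|G|/4$.

We claim that $\int_{C_l\cap R}\lambda_k\,d\nu\geq0$ for all $l>k$ and $R\in\cD(h)$. This needs proof only if $l=k+2$ and $|R\cap S_k|>0$. Let $b\coloneqq\min(h,s_{k+1})$. The definition of $\eps_k$ gives $b\geq8\eps_k/s_k\geq32\eps_k$. Since $t_{k+1}$ is a multiple of $b$, the set
$$\{u_{k+1}\leq b,\ \ t_{k+1}\leq y_2\leq t_{k+1}+b\}$$
is a closed dyadic square. It contains $S_k$ by \eqref{eq:tip}, so it lies in the closure $R_0$ of the planar projection of $R$.

The point $p$ with $u_{k+1}=0$ and $y_2=t_{k+1}+b\leq t_{k+2}$ belongs to $C_{k+2}\cap R_0$. By \eqref{eq:consec}, the function $\lambda_k+\eps_k$ is non-negative on $C_{k+2}$ and equals $b$ at $p$. Its Lebesgue average over $C_{k+2}\cap R$ is thus at least $b/8$, by \eqref{eq:avg}. Its $\nu$-average is then at least $b/32\geq\eps_k$, which proves the claim.

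On $\{\kappa(Y)>k\}$, each value of $\hat Y$ is the $\nu$-barycentre of a union of sets $C_l\cap R$ with $l>k$. So $\lambda_k(\hat Y)\geq0$ on $D_k'$. Lemma \ref{le:cross} now gives $\chi_k=0$, and then $\chi_l=0$ for all $l\leq k$. Hence $K=\kappa(Y)$ almost surely on $\{\kappa(Y)\leq k\}$.
\end{proof}

In the second, the grid may detect the tip, but the tip carries very little mass. Let
\begin{equation}\label{eq:holes}
Q_a\coloneqq Q\setminus\textstyle\bigcup_l(S_l\setminus T_l).
\end{equation}
Since $\sum_l|S_l|\leq\sum_l\eps_l\leq1/2$, the uniform law on $Q_a$ satisfies our standing assumptions on $\nu$.

\begin{lemma}\label{le:thin}
If $\nu$ is uniform on $Q_a$, then $\chi_k\leq16\,a^{2^k}(h\,\eps_{k+1})^{-3}$.
\end{lemma}
\begin{proof}
Let $q\coloneqq1/(h\eps_{k+1})$. We show that $-\lambda_k(\hat Y)\geq1/(16q^3)$ almost surely on $\{\kappa(Y)\leq k\}$. On this event, $\hat Y$ is the barycentre of a set $C_l\cap R\cap Q_a$ with $l\leq k$ and $R\in\cD(h)$. This set is the disjoint union of
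$$G\coloneqq C_l\cap R\cap\{\lambda_{l-2}>0\}\qquad\text{and}\qquad T_{l-2}\cap R;$$
for $l\leq2$ it is just $G\coloneqq C_l\cap R$. It suffices to bound the average of $-\lambda_k$ over each part of positive measure.

On $T_{l-2}$ we have $y_2\leq t_{l-1}+\eps_{l-2}\leq t_l-s_{l-1}/2$, so $-\lambda_k\geq s_{l-1}/2\geq1/q$.

The planar projection of $G$ is a convex polygon, bounded by grid lines and by lines $\{\lambda_j=0\}$ with $j\leq k+1$. After multiplication by $q$, the equations of all these lines have integer coefficients, and the coefficients of $y_1,y_2$ are at most $q$ in modulus. By Cramer's rule, the two coordinates of each vertex have a common denominator at most $2q^2$. At some vertex $\lambda_k\neq0$, and there $-\lambda_k\geq1/(2q^3)$. So \eqref{eq:avg} gives the required bound.

By \eqref{eq:top}, we conclude that $\chi_k/(16q^3)\leq\eps_k\nu(T_k)\leq m_k\leq a^{2^k}$.
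\end{proof}

\subsection{Choice of the parameters}
We still have to count how many atoms a dyadic grid isolates.

\begin{lemma}\label{le:atoms}
For the input \eqref{eq:input}, the following hold for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item If $s_k=2^{-k-1}$ and $\nu$ is uniform on $Q$ or on $Q_a$, then $\cD(2^{-n})$ isolates $x_1,\dots,x_n$, and $N_n=n+2$.
\item For a suitable choice of $(s_k)$, of a density between $1/2$ and $3/2$, and of $c_1>0$, all independent of $n$, the grid $\cD(2^{-n})$ isolates $x_1,\dots,x_{k_n}$ with $k_n\geq c_12^{dn}n^{-2d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $l\geq3$. If all the $\eps_j$ were zero, $C_l$ would be the triangle with vertices at heights $t_{l-1},t_{l+1}$ on one side of the square and at height $t_l$ on the other. This triangle has area at least $s_l$, and it differs from both $C_l$ and $C_l\cap Q_a$ by a set of area at most $4\eps_{l-2}$. The uniform laws on these three sets are thus at total variation distance $O(\eps_{l-2}/s_l)=o(2^{-l})$. On the triangle, $y_1$ has variance $1/18$ and mean $1/3$ or $2/3$, according to the parity of $l$, and $y_2$ has mean $(t_{l-1}+t_l+t_{l+1})/3$. Note also that any fixed atom is isolated for all large $n$.

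(a) Here $t_l=1-2^{-l}$, so $x_l$ has height $1-\frac762^{-l}+o(2^{-l})$. For large $l$ this lies in $(t_{l-1},t_l)$, and the first coordinate of $x_l$ is within $2^{-l}/3$ of $1/3$ or $2/3$. Any further coordinates equal $1/2$. As $t_1,\dots,t_n$ are multiples of $2^{-n}$, the atoms $x_1,\dots,x_n$ are isolated for large $n$. The points $1/3$ and $2/3$ are at distance $2^{-n}/3$ from the multiples of $2^{-n}$, so the remaining atoms occupy exactly two cubes of the top row.

(b) Split the positive integers into consecutive blocks numbered $j=0,1,\dots$, where block $j$ has $2^{dj}$ elements. For $k$ in block $j$ let
$$s_k\coloneqq b_j2^{-dj},\qquad\text{where }\ b_j\coloneqq4^{-1-\lfloor\log_2(j+1)\rfloor}\geq\frac1{4(j+1)^2}.$$
Since $\sum_jb_j=1/2$, this sequence is admissible.

Let $\bar y^l$ be the Lebesgue barycentre of $C_l$. On $C_l$ we use the density
$$1+\sum_{i\neq2}\beta_{l,i}\,(y_i-\bar y_i^l),\qquad|\beta_{l,i}|\leq\frac1{2d}.$$
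This defines a probability with density between $1/2$ and $3/2$. Under the uniform law on $C_l$ the coordinates $y_i$, $i\neq2$, are independent. So the $i$-th coordinate of $x_l$ is $\bar y_i^l+\beta_{l,i}\operatorname{Var}(y_i)$, where the variance is at least $1/18-o(1)$. For large $l$ we can therefore prescribe the vector of coordinates $i\neq2$ of $x_l$ to be
$$\Big(\tfrac13\text{ or }\tfrac23,\ \tfrac12,\dots,\tfrac12\Big)+\frac{\zeta_l}{50d},\qquad\text{for any }\zeta_l\in[0,1]^{d-1}.$$
As $l$ runs through block $j$, we let $\zeta_l$ run cyclically through the $2^{(d-1)j}$ centres of the dyadic cubes of side $2^{-j}$ in $[0,1]^{d-1}$. For the finitely many remaining $l$ we take $\beta_{l,i}=0$.

Let $l$ be in block $j$, with $j$ large, and let $l'\neq l$. Recall that $x_l$ has height in $(t_{l-1},t_{l+2})$. There are three cases.
\begin{itemize}
\item If $l'$ is not in one of the blocks $j-1,j,j+1$, a whole block lies between $l$ and $l'$, and the heights differ by at least $b_{j+1}/2$.
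\item If $l'$ is in one of these blocks and $\zeta_{l'}\neq\zeta_l$, then $|x_l-x_{l'}|\geq2^{-j-2}/(50d)$.
\item If $\zeta_{l'}=\zeta_l$, then $l'$ is in block $j$ and $|l-l'|\geq2^{(d-1)j}$. The heights differ by at least $(2^{(d-1)j}-3)\,b_j2^{-dj}\geq b_j2^{-j-1}$.
\end{itemize}
Thus $|x_l-x_{l'}|\geq c_02^{-j}j^{-2}$ for some $c_0=c_0(d)\in(0,1)$. For large $n$, the grid therefore isolates all the atoms in the blocks $j$ with $2^j<c_02^nn^{-2}$. The last such block has at least $(c_0/2)^d2^{dn}n^{-2d}$ elements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lock}]
Take $a=1$. For (a), take $s_k=2^{-k-1}$, $\nu$ uniform on $Q$, and $k_n\coloneqq n$. For (b), take the data of Lemma \ref{le:atoms}(b). In both cases $\Pi_1^n$ isolates $x_1,\dots,x_{k_n}$, and the assumption on $h_n$ implies $\log_2(1/h_n)\leq L_{k_n}$, for all large $n$. By Lemma \ref{le:hidden}, every $\rho_n\in\cM(\mu_n,\nu_n)$ satisfies $\cW_1(\rho_n,\pi_n)\leq\nu(\kappa>k_n)$, which tends to $0$. Hence $\rho_n\to\pi$, while $\cM(\mu,\nu)\neq\{\pi\}$ by \eqref{eq:other}.
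\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Take $s_k=2^{-k-1}$. We have $m_1=a^2m_*$, where $m_*\in(0,1)$ does not depend on $a$. Choose $a$ so that $a^2=m_*\alpha^{48}/8$, and let $\nu$ be uniform on the set $Q_a$ of \eqref{eq:holes}.

Let $\varphi,\psi$ be smooth functions with values in $[0,1]$, supported in $C_1$ and $T_1$ respectively, such that $\varphi(x_1)=1$ and $\int\psi\,dy\geq m_1/2$. Put $c(x,y)\coloneqq1-\varphi(x)\psi(y)$. On $T_1$ we have $\kappa=3$ and $\kappa'=1$, so \eqref{eq:other} gives
$$P(c)\leq\int c\,d\pi'\leq1-m_1/4 .$$

Let $n$ be large. By Lemma \ref{le:atoms}(a), $N_n=n+2$ and we may apply Lemmas \ref{le:cross} and \ref{le:thin} with $k=n$. Suppose that $h_n\geq\alpha^{2^{n+2}}$. Since $\eps_{n+1}^{2^{-n}}\to1$ by \eqref{eq:sum}, we get, uniformly in $\rho\in\cM(\mu_n,\nu_n)$,
$$\chi_2\leq\chi_n^{2^{2-n}}\leq(1+o(1))\,a^4\alpha^{-48}=(1+o(1))\,m_1/8 .$$
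The only atom of $\mu_n$ in $C_1$ is $x_1$, so $\varphi(Z)\psi(Y)\leq\one_{D_2'}$. As $|Y-\hat Y|\leq h_n\to0$,
$$\int c\,d\rho\geq1-\chi_2-\operatorname{Lip}(\psi)\,h_n\geq1-m_1/8-o(1).$$
The theorem follows with $\eta=m_1/16$.
\end{proof}

\begin{remark}
Theorem \ref{th:sharp} with $h_n=2^{-2^{n+2}}$ shows that, for $d\geq2$, the exponent in Theorem \ref{th:upper} is optimal up to a constant factor. That is, the last term there cannot be replaced by $C(d,A)\,h^{e_N}$ with $\limsup_N2^Ne_N=\infty$.
\end{remark}

\begin{remark}
In the iteration proposed in \cite[Section 4.5]{MS}, the next input is a limit point of the optimisers of the linear programs. If the scheme locks, this limit point is $\pi$ itself. So for the inputs and grids of Theorem \ref{th:lock} the iteration is constant, for every continuous cost.
\end{remark}

\section{Examples outside our setting}\label{se:examples}

Corollary \ref{co:conv} concerns measures $\nu$ which have a density in finite dimension. In the two examples below $\mu$ has only two atoms, and yet refining the second partition does not help.

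\begin{example}
Let $d=2$, and let $\nu$ be the average of the uniform laws on $Q$ and on the segment $\{y_1=1/3\}$. Given $Y\sim\nu$, let $\xi$ be the sign of $Y_1-1/3$, decided by a fair coin if $Y_1=1/3$. Put $X\coloneqq\bE[Y|\xi]$. Biasing the coin by a small function of $y_2$ which is orthogonal to the affine functions gives another element of $\cM(\mu,\nu)$.

Let $\Pi_1$ separate the two atoms of $\mu$, and let $\Pi_2=\cD(h)$ for any $h$. A dyadic square which meets the segment has positive area on both sides of it, so $V\coloneqq\hat Y_1-1/3$ is non-zero and has sign $\xi$. Let $x_+\coloneqq\bE[Y|\xi=1]$, and let $(Z,\hat Y)$ have its law in $\cM(\hat\mu,\hat\nu)$. Then
$$\bE[V;Z=x_+]=\bE[V;\xi=1]=\bE[V^+],$$
which forces $Z=X$. Thus every dyadic scheme locks.
\end{example}

\begin{example}\label{ex:Banach}
Let $B$ be any infinite-dimensional separable Banach space. We construct a compactly supported input such that $\cM(\mu,\nu)\neq\{\pi\}$, while $\cM(\hat\mu,\hat\nu)=\{\hat\pi\}$ for \emph{all} finite Borel partitions $\Pi_1,\Pi_2$ of $B$.

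The space $B$ contains a basic sequence $(e_j)_{j\geq1}$ of unit vectors \cite[Theorem 1.a.5]{LT}. Let $p_j$ be the Legendre polynomials, normalised so that $p_j(1)=1$; they are bounded by $1$ on $[-1,1]$. Let $U$ be uniform on $[-1,1]$, let $\xi$ be a random sign with $\bE[\xi|U]=U/2$, and put
$$Y\coloneqq\sum_{j\geq1,\ j\neq2}2^{-j}p_j(U)\,e_j,\qquad X\coloneqq\bE[Y|\xi]=\frac{\xi e_1}{12}.$$
Since $Y$ determines $U$, a coupling $(\xi'e_1/12,Y)$ of $\mu$ and $\nu$ is described by the function $g(U)=\bE[\xi'|U]$. The marginal and martingale constraints say that $g(U)-U/2$ is orthogonal to $p_j(U)$ for all $j\neq2$. In other words,
\begin{equation}\label{eq:leg}
g(U)=U/2+t\,p_2(U)\qquad\text{for some }t\in\bR .
\end{equation}
Every $|t|\leq1/2$ occurs, so $\cM(\mu,\nu)\neq\{\pi\}$.

If $\Pi_1$ does not separate the two atoms of $\mu$, then $\hat\mu$ is a Dirac mass and there is nothing to prove. Otherwise $\hat\mu=\mu$. Given $\rho\in\cM(\hat\mu,\hat\nu)$, take $Z=\xi'e_1/12$ as in Remark \ref{re:lift}. Then $\bE[\xi'|\xi,U]=\beta_0(J)+\beta_1(J)\xi$ for some functions $\beta_0,\beta_1$, and so
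$$g(U)=\beta_0(J)+\beta_1(J)\,U/2 .$$
By \eqref{eq:lift}, $g$ also satisfies \eqref{eq:leg}. Two polynomials which agree on a set of positive measure coincide. Hence $t=0$, $\beta_0(J)=0$ and $\beta_1(J)=1$ almost surely. This gives $\xi'=\xi$, that is, $\rho=\hat\pi$.
\end{example}

\end{document}
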